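# Posting Prices with Known Shape and Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller offers one item, at take-it-or-leave-it prices, to $n$ bidders who arrive one by one with i.i.d. values in $[1,h]$. We ask what she would gain from being told the distribution exactly, except for a multiplicative scale factor. As a rule, she gains nothing. One mechanism, which lowers its price geometrically and knows nothing about the distribution, earns a $1-o(1)$ fraction of what the informed seller can guarantee. This holds simultaneously for all distributions whose values lie within a factor $h^{o(1)}$ of each other, whenever $n/\log h$ tends to zero or to infinity. It holds even if the informed seller is told the realized values, up to order and scale. When $n=\Theta(\log h)$, the information is worth a factor of at most $1+\frac1{2e}+o(1)$, and it is still worthless if the c.d.f. is log-concave on a logarithmic axis. For some two-point distributions, however, alternating small and large discounts is then strictly better, and no single mechanism is optimal for all distributions.

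**Keywords:** posted prices, detail-free mechanisms, instance optimality.

## 1 Introduction

A seller can be ignorant of a distribution of values in two ways. She may not know its *scale*, that is, whether the item is worth tens of dollars or thousands. She may also not know its *shape*: how dispersed the values are, how heavy the tail is, and where the atoms lie. Optimal prices for a known distribution depend on both. Worst-case bounds over a large class of distributions do not say which kind of ignorance causes the loss.

We separate the two in the model of Babaioff, Blumrosen, Dughmi and Singer [3]. There are $n$ bidders, with values drawn independently from an unknown distribution on $[1,h]$. Each in turn is offered a price, and the first acceptance ends the sale. It is shown in [3] that every mechanism loses a factor of $\Omega(\log h/\log\log h)$ on some distribution. It is also shown that, under a monotone hazard rate and with enough bidders, a constant factor is achieved by *Equal-Sample-of-Every-Scale*, which divides the bidders evenly among the prices $h/2,h/4,\dots,1$.

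Could a seller do better than such an even sweep if she knew the shape? Suppose she is told a distribution $F$ on $[1,w]$, and that the values are $sv_1,\dots,sv_n$, where the $v_i$ are drawn from $F$ and only $s\in[1,h/w]$ is unknown. We call her the *informed seller*. She may randomize, repeat prices, or fit the gaps between her prices to the atoms of $F$. Let $V(F)$ be the largest expected revenue, in units of $s$, that she can guarantee for all $s$.

We compare her with the *Geometric* mechanism. It is a smoothed version of the mechanism of [3], which lowers the price by the same factor after every rejection and starts from a random phase. It depends only on $n$ and $h$. In the informal statements below, $h\to\infty$ and $w=h^{o(1)}$.

**Theorem:** *For every shape $F$ and every scale $s$, the Geometric mechanism earns at least $(\frac{2e}{2e+1}-o(1))\,sV(F)$, where $\frac{2e}{2e+1}>0.84$. If $n/\log h\to\infty$ or $n/\log h\to0$, it earns at least $(1-o(1))\,sV(F)$. The error terms are uniform in $F$.*

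No regularity is assumed. Outside the regime $n=\Theta(\log h)$, one mechanism therefore has the asymptotically best approximation ratio for every class of shapes at once. This is true whether the benchmark is the optimal online revenue, the optimal offline revenue or the welfare. In large markets we also obtain a closed formula for $V(F)$.

When $n=\Theta(\log h)$, consecutive prices differ by a constant factor, and their exact positions matter. The main technical result shows that equal ratios remain optimal for a broad class of shapes. The class contains point masses and the uniform, exponential, gamma, Weibull, lognormal and Pareto distributions, conditioned on an interval.

**Theorem:** *If $\ln F(e^y)$ is concave in $y$, the Geometric mechanism earns at least $(1-o(1))\,sV(F)$ for every number of bidders.*

The proof treats the logarithms of the informed seller's prices as arrival times at a queue. The busy periods of this queue certify that her list is no better than the geometric one.

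The first theorem does not require independence either.

**Theorem:** *Its guarantees continue to hold when arbitrary values arrive in random order, and the informed seller is told these values up to their order and a common scale factor.*

Finally, the exceptional regime is real.

**Theorem:** *For every $a>1$ and $n=\lceil\log_a h\rceil+2$, no mechanism is asymptotically optimal both for the point mass and for a certain distribution on $\{1,a\}$.*

For example, let the values be $4s$ with probability $1/4$ and $s$ otherwise. Dividing the price alternately by $16/5$ and by $5$ then beats dividing it by $4$ each time, by a factor of $169/168$. We also show that $w=h^{o(1)}$ is necessary. For $w=h^\beta$ our bounds lose a factor of $1-\beta$, and so must every mechanism that does not know the shape.

Two questions about the regime $n=\Theta(\log h)$ remain open. We do not know the exact worst-case value of the shape, which lies between $169/168$ and $1+\frac1{2e}$. Nor do we know whether a monotone hazard rate suffices for the second theorem.

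**Related Work:** The closest work is [3], whose bounds concern the worst distribution in a class and are not tight up to $1+o(1)$. Babaioff, Dughmi, Kleinberg and Slivkins [4] extend the model to many items and bound the additive regret. Tang, Wang and Zhang [15] identify the unknown scale as the basic obstacle to learning a monopoly price from queries, in a model where an acceptance does not end the process. Feng, Jin, Wu and Xiang [8] study a complementary situation for prophet inequalities, in which a scale is known and the shape is not. Penumatsa and Udwani [14] approximate optimal price lists for known correlated values, using, as we do, that a decreasing list earns its highest acceptable price.

Competing with an algorithm that knows the instance up to a symmetry is a form of instance optimality, used for permutations in [1, 16]. Averaging over a log-uniform scale is the classical invariance argument of statistics [12], and scale invariance is central to the prior-independent auctions of Allouah and Besbes [2]. Invariance alone does not say which randomly rescaled list is best. Geometric sequences, with or without a random phase, are known to be optimal in linear search [6, 9]. The example above shows that in our problem their optimality depends on the distribution.

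Section 4 is related to other extremal properties of equal spacing. Hajek [10] proves one for arrivals at a queue. Hardin, Kendall and Saff [11], and Farkas, Nagy and Révész [7], show that equally spaced translates of a convex kernel maximize the minimum of their sum. We need to control the whole distribution of such a sum. The last step of that argument, Jensen's inequality over $k$-th neighbor gaps, is classical for pair energies (see [17]).

Section 2 sets up the model. Section 3 proves the guarantee for all distributions, and Section 4 removes its constant under the concavity assumption. Section 5 treats correlated values, and Section 6 contains the negative results.

## 2 Preliminaries

Fix $n\ge1$, $h\ge3$ and $1\le w<h$. A bidder accepts a price if it is at most his value. While the item is unsold, the seller has seen only rejections, so a mechanism is a random list $\mathbf p=(p_1,\dots,p_n)$ of positive prices. We use the following notation.

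- A *shape* is any distribution $F$ on $[1,w]$. We write $F(x)=\Pr[v<x]$ and $S(x)=1-F(x)$, and we let $F_s$ be the law of $sv$.
- $Rev(\mathbf p,F_s)$ and $R^M(F_s)$ are the expected revenues of a list $\mathbf p$ and of a mechanism $M$.
- The worst-case and Bayesian values of the informed seller are
$$V(F)=\sup_M\inf_{1\le s\le h/w}\frac{R^M(F_s)}{s},\qquad \overline V(F)=\sup_M\frac1{\ln(h/w)}\int_1^{h/w}\frac{R^M(F_s)}{s}\,\frac{ds}{s}.$$
- $L=\ln h+\ln\ln h$, $\ \delta=L/n$, $\ \kappa=\dfrac{1-e^{-\delta}}{\delta}$ and $\ \epsilon=\dfrac{1+\ln w+\ln\ln h}{\ln h}$.

Clearly $V\le\overline V$. We prove the positive results against $\overline V$ and the negative results against $V$.

The *Geometric* mechanism $Geo$ draws $U$ uniformly from $[0,1]$ and offers bidder $i$ the price
$$p_i=h\,e^{-(i-U)\delta}.$$
Fixing $U=0$ lowers every price by a factor of at most $e^\delta$, and so loses at most this factor in revenue. Randomization is therefore unnecessary when $n/\log h\to\infty$.

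A list earns at most the highest price that its own bidder would accept. Hence
$$\frac{Rev(\mathbf p,F_s)}{s}\le\int_0^\infty\Big(1-\prod_{i:\,p_i\ge ts}F(p_i/s)\Big)\,dt, \tag{1}$$
with equality for non-increasing lists.

## 3 A guarantee for all distributions

Let
$$K=\min\Big\{1+\frac1{2e},\ \frac{\delta}{1-e^{-\delta}},\ \frac1{1-e^{-\delta}}\Big\}.$$
Note that $K\to1$ both as $\delta\to0$ and as $\delta\to\infty$.

**Theorem 1.** *For every shape $F$ and every $s\in[1,h/w]$,*
$$\frac{R^{Geo}(F_s)}{s}\ge\frac{1-\epsilon}{K}\,\overline V(F).$$

**Corollary 2.** *Assume $\epsilon<1$. Let $\mathcal F$ consist of all $F_s$, where $F$ ranges over an arbitrary set of shapes and $s\in[1,h/w]$. Let $\mathcal B$ be any benchmark with $\mathcal B(F_s)=s\mathcal B(F)$. If some mechanism is an $r$-approximation to $\mathcal B$ on $\mathcal F$, then $Geo$ is an $rK/(1-\epsilon)$-approximation.*

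Indeed, the hypothesis gives $V(F)\ge\mathcal B(F)/r$ for each of the shapes.

To prove the theorem, we first make the informed seller's list periodic on the logarithmic axis, which can only help her. We then bound the advantage of a periodic list over the equally spaced one in three ways, one for each term of $K$.

### 3.1 Periodic price lists

Fix $F$. For a target price $t>0$, define the kernel
$$\varphi_t(u)=-\ln F(te^u)\in[0,\infty]\quad\text{for }u\ge0,\qquad \varphi_t(u)=0\quad\text{for }u<0.$$
It is non-increasing on $[0,\infty)$ and vanishes for large $u$. A *pattern* is a non-decreasing sequence $x=(x_i)_{i\in\mathbb Z}$ with $x_{i+n}=x_i+L$. Put
$$Z(\tau)=\sum_{i\in\mathbb Z}\varphi_t(\tau-x_i),\qquad P_x(t)=\frac1L\int_0^L\big(1-e^{-Z(\tau)}\big)\,d\tau .$$
To interpret this, offer the prices $e^{-x_i}$, multiplied by a common factor whose logarithm is uniform on $[0,L]$, to independent bidders drawn from $F$. Then $P_x(t)$ is the probability of selling at a price of at least $t$. In particular it is non-increasing in $t$.

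Let $P^*(t)=\sup_xP_x(t)$. We write $Z_0$ and $P_0$ for the equally spaced pattern $x_i=i\delta$, so that
$$Z_0(u)=\sum_{j\ge0}\varphi_t(u+j\delta)\quad(0\le u<\delta),\qquad P_0(t)=\frac1\delta\int_0^\delta\big(1-e^{-Z_0(u)}\big)\,du .$$
Finally, let $\Phi^*=\int_0^\infty P^*(t)\,dt$ and $\Phi=\int_0^\infty P_0(t)\,dt$.

**Lemma 3.** *We have $\overline V(F)\le L\Phi^*/\ln(h/w)$, and $R^{Geo}(F_s)/s\ge(1-1/\ln h)\,\Phi$ for all $s\in[1,h/w]$. Consequently,*
$$\frac{R^{Geo}(F_s)}{s}\ge(1-\epsilon)\,\frac{\Phi}{\Phi^*}\,\overline V(F).$$

*Proof.* Given a list $\mathbf p$, let $x$ be the pattern formed by the points $-\ln p_i+kL$, for $k\in\mathbb Z$, counted with multiplicity. With $\tau=-\ln(ts)$, the product in (1) equals $\exp(-\sum_{i=1}^n\varphi_t(\tau+\ln p_i))$, which is at least $e^{-Z(\tau)}$. As $s$ ranges over $[1,h/w]$, $\tau$ ranges over an interval of length at most $L$. Thus
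$$\frac1L\int_1^{h/w}\Big(1-\prod_{i:\,p_i\ge ts}F(p_i/s)\Big)\frac{ds}s\le P^*(t). \tag{2}$$
Integrating over $t$ and averaging over $\mathbf p$ gives the first claim.

Now extend the prices of $Geo$ to all $i\in\mathbb Z$. This infinite progression earns exactly $s\Phi$ on $F_s$. For any $c>0$, its highest price below $c$ has expectation $\kappa c$. Since all values are at least $1$, this shows $s\Phi\ge\kappa$.

Almost surely, the prices with $i\le0$ exceed $h$ and never sell, and those with $i>n$ are below $1/\ln h$. Deleting them costs at most $\kappa/\ln h\le s\Phi/\ln h$, which gives the second claim. The last claim follows from $(1-1/\ln h)\ln(h/w)/L\ge1-\epsilon$. □

### 3.2 Two simple bounds

Define
$$Q(t)=1-\exp\Big(\frac1\delta\int_t^\infty\ln F(x)\,\frac{dx}x\Big),\qquad A(t)=\frac1\delta\int_t^\infty S(x)\,\frac{dx}x .$$

**Lemma 4.** *We have $\Phi^*\le\int_0^\infty Q(t)\,dt\le\Phi/\kappa$ and $\Phi^*\le\Phi/(1-e^{-\delta})$.*

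*Proof.* For every pattern, the mean of $Z$ over a period is $\frac1\delta\int_0^\infty\varphi_t$. Jensen's inequality gives $P^*(t)\le Q(t)$, and this is trivial if the mean is infinite. By monotonicity, $Z_0(u)\ge\frac1\delta\int_u^\infty\varphi_t$, so
$$P_0(t)\ge\frac1\delta\int_0^\delta Q(te^u)\,du .$$
Integrating over $t$ yields $\Phi\ge\kappa\int_0^\infty Q(t)\,dt$.

For the second claim, the union bound gives $P^*(t)\le A(t)$, and so $\Phi^*\le\frac1\delta\int_0^\infty S(x)\,dx$. The right side is the expected sum of all acceptable prices in the infinite progression. These prices are distinct terms of a geometric progression, so their sum is at most $1/(1-e^{-\delta})$ times the largest. The largest has expectation $\Phi$. □

### 3.3 Proof of Theorem 1

It remains to find a bound that is good for every $\delta$. We replace $1-e^{-z}$ by a constant plus a subadditive function. This separates the contributions of the individual prices, so that their positions no longer matter. The choice of the function rests on the following claim, proved in Appendix A.1.

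**Claim 5.** *Let $m\ge0$, $c=2m$ and $b=1-(1+c)e^{-c}$. Let $\psi(z)=ze^{-c}$ for $0\le z\le c$, and $\psi(z)=(1+c)e^{-c}-e^{-z}$ for $c\le z\le\infty$. Then, for all $y\in[0,\infty]$,*
$$b+me^{-c}+\psi(y)\le\Big(1+\frac1{2e}\Big)\big(1-e^{-m-y}\big).$$

**Lemma 6.** *For every $t$, we have $P^*(t)\le(1+\frac1{2e})P_0(t)$.*

*Proof.* Write $\varphi=\varphi_t$, and let $m=\sum_{j\ge1}\varphi(j\delta)$ and $T(u)=\sum_{j\ge1}\varphi(u+j\delta)$. By monotonicity,
$$T(u)\le m\le Z_0(u)\qquad(0\le u<\delta).$$
If $m=\infty$, then $P_0(t)=1$ and we are done. Otherwise take $c$, $b$ and $\psi$ from Claim 5.

The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$. It is therefore subadditive, and $\psi(z)\le ze^{-c}$. Moreover $1-e^{-z}\le b+\psi(z)$, since the right side is the tangent at $c$ for $z\le c$ and equals the left side for $z\ge c$. For every pattern $x$ we obtain
$$P_x(t)\le b+\frac1\delta\int_0^\infty\psi(\varphi(u))\,du\le b+\frac1\delta\int_0^\delta\Big(\psi(\varphi(u))+e^{-c}T(u)\Big)du .$$
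Now $\varphi(u)$ is the sum of the non-negative numbers $Z_0(u)-m$ and $m-T(u)$. Hence $\psi(\varphi(u))\le\psi(Z_0(u)-m)+e^{-c}(m-T(u))$, and
$$P_x(t)\le\frac1\delta\int_0^\delta\Big(b+me^{-c}+\psi(Z_0(u)-m)\Big)du .$$
Apply Claim 5 with $y=Z_0(u)-m$. □

*Proof of Theorem 1.* Lemmas 4 and 6 give $\Phi^*\le K\Phi$. Substitute this in Lemma 3. □

Lemmas 3 and 4 also solve the informed seller's problem in large markets.

**Corollary 7.** *Let $h\to\infty$, $w=h^{o(1)}$ and $n/\ln h\to\infty$. Then, uniformly in $F$,*
$$V(F)=(1+o(1))\int_0^\infty\Big[1-\exp\Big(\frac1\delta\int_t^\infty\ln F(x)\,\frac{dx}x\Big)\Big]dt .$$

## 4 Optimality for geometrically concave distributions

### 4.1 The class of distributions

Call $F$ *geometrically concave* if $y\mapsto\ln F(e^y)$ is concave, with the value $-\infty$ allowed. For a distribution with density $f$, this says that $xf(x)/F(x)$ is non-increasing. Point masses are geometrically concave.

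A log-concave density has a log-concave c.d.f. [5], so the condition holds whenever $\ln v$ has a log-concave density. This covers the other examples in the introduction. The condition allows heavy tails, and it neither implies nor follows from a monotone hazard rate.

**Theorem 8.** *If $F$ is geometrically concave, then $P^*(t)=P_0(t)$ for every $t$. Consequently, for all $n$ and all $s\in[1,h/w]$,*
$$\frac{R^{Geo}(F_s)}{s}\ge(1-\epsilon)\,\overline V(F).$$

The first statement is exact. It says that the sale price under equal spacing stochastically dominates the sale price under any other pattern.

### 4.2 Proof of Theorem 8

The assumption makes each kernel $\varphi_t$ convex on $[0,\infty)$. All patterns give $Z$ the same mean, and we show that equal spacing makes it least dispersed. The function $Z_0$ is largest on the initial part of each gap. For any other pattern, we use a queue to find a set of the same density on which $Z$ is at least as large on average.

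**Lemma 9.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, non-increasing and eventually zero, and define $Z$ and $Z_0$ using $\varphi$. For every pattern $x$ and every $\theta\in(0,\delta)$, there is an $L$-periodic set $B$ with $|B\cap[0,L)|=n\theta$ and*
$$\int_{B\cap[0,L)}Z(\tau)\,d\tau\ \ge\ n\int_0^\theta Z_0(u)\,du .$$

*Proof.* Let customer $i$ arrive at time $x_i$ at a single server, who serves in order of arrival and spends time $\theta$ on each customer. As in Loynes' construction [13], service of customer $i$ begins at
$$y_i=\max_{j\le i}\big(x_j+(i-j)\theta\big).$$
The maximum exists because $\theta<\delta$. We have $y_i\ge x_i$, $\ y_{i+1}\ge y_i+\theta$ and $y_{i+n}=y_i+L$. The set of busy times $B=\bigcup_i[y_i,y_i+\theta)$ is thus a disjoint union, and it has the required period and measure.

The server is busy while a customer waits, that is, $[x_i,y_i)\subseteq B$. Indeed, if $j$ attains the maximum, then $y_l=x_j+(l-j)\theta$ for all $j\le l\le i$, so $B$ contains $[x_j,y_i)$.

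Fix $a>0$ and slide the window $[z,z+a)$ from $z=x_i$ to $z=y_i$. Its intersection with $B$ changes in measure at rate $\mathbf 1_B(z+a)-\mathbf 1_B(z)\le0$. Therefore
$$|B\cap[x_i,x_i+a)|\ge|B\cap[y_i,y_i+a)| .$$
Since $\varphi$ is non-increasing, it is a non-negative mixture of indicators of initial intervals. It follows that
$$\int_0^\infty\varphi(u)\mathbf 1_B(x_i+u)\,du\ \ge\ \int_0^\infty\varphi(u)\mathbf 1_B(y_i+u)\,du\ =\ \sum_{k\ge0}\int_0^\theta\varphi(y_{i+k}-y_i+u)\,du .$$

Sum this over $i=1,\dots,n$. By periodicity, the left sides add up to $\int_{B\cap[0,L)}Z$. For each $k$, the average of $y_{i+k}-y_i$ over these $i$ is $k\delta$. By convexity, the right sides add up to at least $n\sum_{k\ge0}\int_0^\theta\varphi(k\delta+u)\,du=n\int_0^\theta Z_0$. □

*Proof of Theorem 8.* Fix $t$ and a pattern $x$, and suppose first that $\varphi=\varphi_t$ is finite. Then $\int_0^LZ=n\int_0^\delta Z_0<\infty$.

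Let $c\ge0$. Since $Z_0$ is non-increasing on $[0,\delta)$, it exceeds $c$ on an initial interval, of some length $\theta$. Take $B$ from Lemma 9, or take $B=\emptyset$ if $\theta=0$ and $B=\mathbb R$ if $\theta=\delta$. Then
$$\int_0^L(Z-c)_+\ \ge\ \int_{B\cap[0,L)}(Z-c)\ \ge\ n\int_0^\theta(Z_0-c)\ =\ n\int_0^\delta(Z_0-c)_+ .$$
Combining this with the identity $1-e^{-z}=z-\int_0^\infty(z-c)_+e^{-c}\,dc$, valid for $z\ge0$, gives $P_x(t)\le P_0(t)$.

If $\varphi$ takes the value $\infty$, apply this argument to $\varphi^{(k)}(u)=\inf_{r\ge0}\big(\varphi(u+r)+kr\big)$, for $u\ge0$. These kernels are finite, convex and non-increasing, and they vanish wherever $\varphi$ does. As $k\to\infty$ they converge to the right limit $\varphi(u+)$, which equals $\varphi(u)$ for all but countably many $u$. Bounded convergence again gives $P_x(t)\le P_0(t)$.

Thus $\Phi^*=\Phi$, and Lemma 3 completes the proof. □

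## 5 Correlated values and random order

Let $G$ be an exchangeable distribution on $[1,w]^n$, and let $G_s$ be the law of $(sv_1,\dots,sv_n)$. Define $\overline V(G)$ as before. One example is a fixed list of values in uniformly random order. Another is a prior over shapes, as in the Bayesian model of [3].

**Theorem 10.** *Suppose that $\gamma=(\ln w/\ln h)^{1/3}$ lies in $(0,1/2]$. For every exchangeable $G$ and every $s\in[1,h/w]$,*
$$\frac{R^{Geo}(G_s)}{s}\ge\frac{1-\epsilon}{(1+4\gamma)K}\,\overline V(G).$$

For most scales, only a small fraction of the prices have an uncertain outcome. Sampling with and without replacement are then close, by the following lemma, proved in Appendix A.2.

**Lemma 11.** *Fix $n$ values with empirical distribution $F$, and offer fixed prices to $m$ of the bidders. Let $\pi'$ be the probability that some offer is acceptable when the values are randomly permuted, and let $\pi$ be this probability when they are i.i.d. from $F$. Then $(1-m/n)\,\pi'\le\pi\le\pi'$.*

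*Proof of Theorem 10.* An exchangeable law is a mixture of randomly permuted fixed lists of values. The left side of the inequality is linear in $G$ and $\overline V$ is convex, so it suffices to treat one such list. Let $F$ be its empirical distribution. Lemma 11, applied to the prices above each target, and Lemma 3 give
$$R^{Geo}(G_s)\ge R^{Geo}(F_s)\ge(1-1/\ln h)\,s\Phi .$$

Now fix any price list and any $t$. Let $\pi'(s)$ be the probability under $G_s$ that some price of at least $ts$ is acceptable, and let $P'=\frac1L\int_1^{h/w}\pi'(s)\,ds/s$. We claim that $P'\le(1+4\gamma)P^*(t)$. Integrating over $t$ then gives $\overline V(G)\le(1+4\gamma)L\Phi^*/\ln(h/w)$, and the theorem follows from $\Phi^*\le K\Phi$.

If some price lies in $[ts,s]$, then $\pi'(s)$ and its i.i.d. counterpart both equal $1$. Otherwise only the prices in $(s,ws]$ matter. Their number $m(s)$ satisfies $\int_0^\infty m(s)\,ds/s=n\ln w$. Hence the scales with $m(s)>\gamma n$ have logarithmic measure at most $(\ln w)/\gamma\le\gamma^2L$. On the other scales we use Lemma 11 and (2). Together with the union bound, this gives
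$$P'\le\min\Big\{\frac{P^*(t)}{1-\gamma}+\gamma^2,\ A(t)\Big\}. \tag{3}$$

The sale price of the infinite progression has density $\frac{S(x)}{\delta x}\prod_{j\ge1}F(xe^{j\delta})$. The first factor is $-A'(x)$. The product is at least $1-\sum_{j\ge1}S(xe^{j\delta})\ge1-A(x)$. Therefore
$$P^*(t)\ge P_0(t)\ge\int_0^{A(t)}(1-z)_+\,dz .$$
If $A(t)\le\gamma$, this and (3) give $P'\le P^*(t)/(1-\gamma/2)$. If $A(t)>\gamma$, it gives $P^*(t)\ge\gamma/2$, and (3) yields $P'\le(\frac1{1-\gamma}+2\gamma)P^*(t)$. Both factors are at most $1+4\gamma$. □

## 6 When the shape matters

We now show that both restrictions, on the number of bidders and on the width of the shape, are necessary for a $1-o(1)$ guarantee.

**Theorem 12.** *Fix $a>1$, and let $w=a$ and $n=\lceil\log_ah\rceil+2$. Let $D$ be the point mass at $1$, and let $F$ give probability $1/4$ to $a$ and $3/4$ to $1$. There is $c>0$ such that, for all large $h$, every mechanism $M$ has $R^M(H_s)/s<(1-c)V(H)$ for some $H\in\{D,F\}$ and some $s\in[1,h/w]$.*

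**Proposition 13.** *Fix $\beta\in(0,1)$, and let $w=h^\beta$ and $h\to\infty$. For every $n$ and every mechanism $M$, there are a shape $F$ and a scale $s\in[1,h/w]$ with $R^M(F_s)/s\le(1-\beta+o(1))V(F)$.*

The proposition matches the factor $1-\epsilon=1-\beta-o(1)$ in Theorem 1. Its proof is in Appendix A.3.

For the theorem, we show that $F$ rewards unequal discounts, while optimality for $D$ forces them to be equal. Both steps use the following formula.

**Lemma 14.** *Let $p_1\ge\dots\ge p_n$ and $p_{n+1}=0$. For every shape $H$, with $v_1,\dots,v_n$ drawn i.i.d. from $H$,*
$$\int_0^\infty Rev(\mathbf p,H_s)\,\frac{ds}{s^2}=\sum_{i=1}^n\Big(1-\frac{p_{i+1}}{p_i}\Big)\,E\Big[\max_{j\le i}\frac{v_jp_i}{p_j}\Big].$$

*Proof.* Fix the values and substitute $z=1/s$. The integral becomes $\int_0^\infty\max\{p_i:z\le v_i/p_i\}\,dz$, where an empty maximum is $0$. This is the area of the union of the rectangles $[0,p_i]\times[0,v_i/p_i]$. Over $(p_{i+1},p_i]$, the union has height $\max_{j\le i}v_j/p_j$. □

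*Proof of Theorem 12.* Let $\mu$ be the mean of $F$, and let $1\le\rho<a$. Take a doubly infinite list in which the price is divided alternately by $a/\rho$ and by $a\rho$. Multiply it by a factor whose logarithm is uniform on $[0,2\ln a]$, and post the $n$ highest prices that do not exceed $h$. The last of these is at most $h/a^{n-2}\le1$, so the truncation loses nothing. The expected revenue in units of $s$ is therefore the same for all $s\in[1,h/w]$.

This revenue equals the sum of the terms of Lemma 14 over one period, divided by $2\ln a$. To see this, apply the lemma to $N$ consecutive periods and let $N\to\infty$. The two ends contribute $O(1)$ to each side.

Under $F$, the maximum in the lemma is $v_i$, with one exception. If the preceding ratio is $a/\rho$, $v_{i-1}=a$ and $v_i=1$, the maximum is $\rho$. The sum over a period is thus
$$\Big(1-\frac\rho a\Big)\mu+\Big(1-\frac1{a\rho}\Big)\Big(\mu+\frac3{16}(\rho-1)\Big)=2\mu\Big(1-\frac1a\Big)+\Delta,$$
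where
$$\Delta=\frac3{16}(\rho-1)\Big(1-\frac1{a\rho}\Big)-\frac{\mu(\rho-1)^2}{a\rho}.$$
Fix $\rho$ slightly above $1$, so that $\Delta>0$. Using the same construction with $\rho=1$ for $D$, we obtain
$$V(F)\ge\frac{\mu(1-1/a)+\Delta/2}{\ln a},\qquad V(D)\ge\frac{1-1/a}{\ln a}. \tag{4}$$

Now suppose that, along a sequence $h\to\infty$, some mechanisms guarantee $(1-o(1))V(D)$ on $D$. By (1), we may assume that their lists are non-increasing and lie in $[1,h]$. Let $r_i=ap_{i+1}/p_i\in(0,a]$, and let $r$ be $r_i$ for a uniformly random $i<n$ and a list drawn from the mechanism. Since $p_n/p_1\ge1/h$, we have
$$E[\ln r]\ge\ln a-\frac{\ln h}{n-1}\ge0 .$$

A guarantee, multiplied by $\ln(h/a)=(1+o(1))\,n\ln a$, is at most the expectation of the sum in Lemma 14. For $D$, that expectation is $1+(n-1)(1-E[r]/a)$, so (4) forces $E[r]\le1+o(1)$. On $(0,a]$ we have $r-1-\ln r\ge(r-1)^2/(2a^2)$. Hence $E|r-1|=o(1)$.

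For $F$ and $i\ge2$, the maximum in Lemma 14 is at most $\max\{v_i,r_{i-1}\}\le v_i+|r_{i-1}-1|$. The expected sum is therefore at most $n\big(\mu(1-1/a)+o(1)\big)$. So these mechanisms guarantee at most $\mu(1-1/a)/\ln a+o(1)$ on $F$. By (4), this falls short of $V(F)$ by a constant factor. □

For $a=4$ and $\rho=5/4$, we get $2\mu(1-1/a)=168/64$ and $\Delta=1/64$. This is the example in the introduction. Since $Geo$ is asymptotically optimal for $D$ by Theorem 8, the constant $1+\frac1{2e}$ in Theorem 1 cannot be lowered below $169/168$.

## A Deferred proofs

### A.1 Section 3

*Proof of Claim 5.* Let $g(y)$ denote the left side. On $[0,c]$, $g$ is affine and the right side is concave. On $[c,\infty]$, both sides are affine in $e^{-y}$. It therefore suffices to check $y=0$, $y=c$ and $y=\infty$. At these points,
$$\begin{aligned}
g(0)-(1-e^{-m})&=e^{-2m}(e^m-1-m)\le\tfrac12me^{-m}\,(1-e^{-m}),\\
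g(c)-(1-e^{-3m})&=e^{-2m}(e^{-m}-1+m)\le me^{-2m}\,(1-e^{-3m}),\\
g(\infty)-1&=me^{-2m}.
\end{aligned}$$
The first line uses $e^m-1-m\le\frac m2(e^m-1)$, which holds term by term in the power series. The second uses $e^{-m}-1+m\le m(1-e^{-m})$, which is equivalent to $1+m\le e^m$. Finally, both $\frac12me^{-m}$ and $me^{-2m}$ are at most $\frac1{2e}$. □

### A.2 Section 5

*Proof of Lemma 11.* Examine the offers in increasing order of price, $q_1\le\dots\le q_m$. If the first $i-1$ are rejected, the values used so far are all below $q_i$. So all $nS(q_i)$ values that are at least $q_i$ remain, among $n-i+1$ values in total. Under the random permutation, the conditional probability that offer $i$ is acceptable is therefore $nS(q_i)/(n-i+1)\ge S(q_i)$.

It follows that the first $i$ offers are all rejected with probability at most $\prod_{j\le i}F(q_j)$. Taking $i=m$ gives $\pi'\ge\pi$. Summing over the first acceptable offer gives
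$$\pi'\le\sum_{i=1}^m\frac{n}{n-i+1}\,S(q_i)\prod_{j<i}F(q_j)\le\frac{n}{n-m+1}\,\pi ,$$
which implies the other inequality. □

### A.3 Section 6

*Proof of Proposition 13.* As in the lower bound of [3], we let a rare value carry the revenue. Put $\ell=\ln h$ and $q=1/(n\ell)$. For $a\in[\ell^3,w]$, let the shape $F^{(a)}$ give probability $q$ to $a$ and $1-q$ to $1$.

The informed seller can offer everyone the same price, drawn log-uniformly from $[a/\ell,\,ah/w]$. With probability $(1-o(1))/\ell$, some bidder has value $as$. Her expected revenue is then $(as-a/\ell)/\ln(\ell h/w)$. Hence
$$V(F^{(a)})\ge(1-o(1))\,\frac{a}{(1-\beta)\ell^2}.$$

Given $M$, let $g(v)=E\big[\sum_ip_i\mathbf 1\{p_i\le v\}\big]$. Since $\int_0^\infty g(v)\,dv/v^2=n$, some $v\in[\ell^3,h]$ satisfies $g(v)\le nv/\ln(h/\ell^3)$. Take $a=\min\{v,w\}$ and $s=v/a\in[1,h/w]$. Then
$$\frac{R^M(F^{(a)}_s)}{s}\le1+\frac{q\,g(v)}{s}\le(1+o(1))\,\frac a{\ell^2},$$
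where the last step uses $a\ge\ell^3$. Comparing the two bounds proves the proposition. □
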